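# THE STRENGTH OF ZERO LIFTING FOR DISJOINT TOURS WITH DIFFERENT METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how well the inequalities of the single blocks describe the Peripatetic Salesman Problem, where $k$ edge-disjoint tours on $n\ge 4k$ nodes are sought and each tour has its own metric. We prove that the worst integrality gap left by all the zero lifted inequalities of the traveling salesman polytope is $k^{1-o(1)}$, and yet $o(k)$. The lower bound still holds after adding every valid inequality that involves $k^{o(1)}$ blocks. The upper bound needs only the subtour inequalities and is achieved in expectation by a randomized polynomial algorithm. When $k$ is part of the input, approximation within $k^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even if every metric is a cut. If all tours have the same metric, the gap is at most 2.

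*Key words:* Block structured problems; Zero lifting; Peripatetic Salesman Problem; Integrality gap; Induced matchings

## 1. Introduction

In this paper we measure what is gained by lifting, with zero coefficients, the inequalities of the blocks of a block structured problem. Felici and Gentile [10] give conditions under which zero lifting preserves facets. One of their applications is the Peripatetic Salesman Problem [14], with edge costs that may depend on the tour. Their results suggest solving this problem with the cutting planes of the Traveling Salesman Problem (TSP). We determine the worst-case quality of this approach for metric costs, up to a factor $k^{o(1)}$.

Let $(V,E)$ be the complete graph on $n$ nodes. A *tour* is a Hamiltonian cycle. Let $P$ be the convex hull of the vectors $(x^1,\dots,x^k)$ in which every block $x^i$ is the incidence vector of a tour and

$$x^1_e+\dots+x^k_e\le 1\qquad\forall\, e\in E. \tag{1}$$

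We consider the following relaxations of $P$.

- $R_0$ is defined by (1) and by the nonnegativity, degree and subtour elimination constraints of each block.
- $R_t$, for $t\ge1$, is defined by (1) and by *all* the inequalities valid for $P$ that involve at most $t$ blocks.

Thus $R_1$ is obtained by zero lifting a complete description of the TSP polytope, and $P\subseteq R_t\subseteq R_1\subseteq R_0$.

A *metric* is a nonnegative cost vector satisfying the triangle inequality. The *cut metric* of $Q\subset V$ equals 1 on the set $\delta(Q)$ of edges leaving $Q$, and 0 elsewhere. Given metrics $c^1,\dots,c^k$, let $z^*$ and $z_t$ be the minima of $\sum_i c^ix^i$ over $P$ and over $R_t$. The *gap* $\gamma_t(k)$ is the least $\gamma$ such that $z^*\le\gamma z_t$ for all $n\ge4k$ and all metrics. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$.

Our main result is that, for an absolute constant $C$ and all $k\ge4$, $t\ge1$,

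$$k\cdot 2^{-C\sqrt{\log k\,\log(t\log k)}}\ \le\ \gamma_t(k)\ \le\ \gamma_0(k)\ =\ o(k).$$

The two bounds come from the two sides of the Ruzsa–Szemerédi problem. The lower bound (Section 2) uses Behrend's spheres, and the upper bound (Section 3) uses the induced matching theorem. In Section 4 we combine them, derive the corresponding bounds on approximability, and compare with earlier work.

The starting point is a small obstruction that no proper subset of the blocks can detect.

**Example 1.1.** Take a cycle $v_0v_1\dots v_{11}$. For $l=1,\dots,5$ add a node adjacent to $v_l$ and $v_{12-l}$, and attach a pendant node to each of $v_0$ and $v_6$. A Hamiltonian path of this graph must contain all the added edges, so it meets the cycle in a perfect matching. Both perfect matchings of the cycle do give Hamiltonian paths. The *even* path contains $v_0v_1$ and $v_6v_7$, and the *odd* path contains $v_3v_4$ and $v_9v_{10}$.

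Let $h\ge3$ be odd and take $h$ copies of this graph. Identify the nodes $v_6,v_7,v_9,v_{10}$ of copy $j$ with the nodes $v_0,v_1,v_3,v_4$ of copy $j+1$, indices modulo $h$, and merge parallel edges. The resulting graph has $15h$ nodes, and each copy is an induced subgraph.

Hamiltonian paths of consecutive copies are edge-disjoint exactly when their parities differ. Since $h$ is odd, the $h$ copies have no edge-disjoint Hamiltonian paths.

Now let each copy take each of its two paths with probability $1/2$. Every edge is used at most once in expectation. Moreover, any $h-1$ copies can realize these probabilities with disjoint paths, by alternating parities from a random first choice.

## 2. An amplification theorem

In Example 1.1 only one edge is lost. We now show how to repeat such a loss $k^{2-o(1)}$ times with only $k$ salesmen, each of whom pays 2 in the relaxation.

**Definition 2.1.** *A* path system *is a graph $\Gamma$ on $[m]$ together with sets $M_1,\dots,M_h\subseteq[m]$, $h\ge 1$, such that each induced graph $\Gamma[M_j]$ has two specified nodes $a_j,b_j$ of degree one, and these $2h$ nodes are distinct.*

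*The system is* solvable *if the graphs $\Gamma[M_j]$ have pairwise edge-disjoint Hamiltonian paths.*

*It is* $t$-consistent *if there are probability distributions on the Hamiltonian paths of the graphs $\Gamma[M_j]$ such that every edge has total probability at most 1, and any $t$ or fewer of the distributions can be coupled so that the paths are always edge-disjoint.*

Note that every Hamiltonian path of $\Gamma[M_j]$ joins $a_j$ to $b_j$. The system of Example 1.1 is $(h-1)$-consistent and not solvable.

We use Ore's theorem [15]: a graph with $g\ge3$ nodes and minimum degree at least $(g+1)/2$ has a Hamiltonian cycle, and a Hamiltonian path between any two nodes. Step 1 below is a form of the construction of Behrend [5] and Ruzsa and Szemerédi [17]. See [2] for its use in packing copies of a given graph, and [3] for related graphs defined by distances.

**Theorem 2.1.** *Let a path system on $m$ nodes and integers $k,d\ge2$ be given. Put $\omega=4m\log k$ and suppose $k\ge\omega^{5d}$. In time polynomial in $k$ one can construct $k$ cut metrics on $n=6k$ nodes such that:*

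*a) if the system is solvable, then $z^*=2k$;*

*b) if the system is $t$-consistent, $t\ge1$, then $z_t=2k$;*

*c) if the system is not solvable, then $z^*\ge k^{2-2/d}\,\omega^{-12d}$.*

*Proof.* There will be two kinds of salesmen. The *main* salesmen traverse many copies of the system. The *blocking* salesmen need every other edge that is free of charge inside the sets of the main ones.

*Step 1: copies of $\Gamma$.* Let $q=\lfloor k^{1/d}/\omega^5\rfloor\ge1$. By the pigeonhole principle, for some $r$ the set
$$S=\{s\in[q]^d:\|s\|^2=r\}=\{s_1,\dots,s_\sigma\}$$
has $\sigma\ge q^{d-2}/d$ elements.

Let $U$ consist of the *layers* $[(m+1)q]^d\times\{a\}$, $a\in[m]$, and of a set $O=\{o_1,\dots,o_{\sigma-1}\}$ of further nodes. Then $|U|\le\omega^{d+1}q^d\le k$. Define a graph $G$ on $U$ in which the nodes of $O$ are isolated and
$$(u,a)\text{ is adjacent to }(u',b)\iff ab\in\Gamma\ \text{ and }\ \|u-u'\|^2=(a-b)^2r .$$

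For $y\in[q]^d$ and $s\in S$, the map $\varphi_{y,s}(a)=(y+as,a)$ embeds $\Gamma$ in $G$. Two nodes of this copy determine $y$ and $s$, so the $q^d\sigma$ copies are edge-disjoint. Moreover, for $s,s'\in S$,
$$\|as-bs'\|^2=(a-b)^2r+ab\,\|s-s'\|^2 .$$
Hence:

$(*)$ *for fixed $y$, the $\sigma$ copies $\varphi_{y,s}(\Gamma)$ are node-disjoint, and $G$ has no other edge among their nodes.*

Let $B$ be the set of pairs of nodes of $U$ that are not adjacent in $G$.

*Step 2: main salesmen.* For each $y\in[q]^d$ and $j\in[h]$, introduce a salesman with the cut metric of
$$Q_{y,j}=O\cup\bigcup_{s\in S}\varphi_{y,s}(M_j).$$
His *links* are the edges joining $o_l$ to $\varphi_{y,s_l}(b_j)$ and to $\varphi_{y,s_{l+1}}(a_j)$, for $1\le l<\sigma$. His *ends* are $\varphi_{y,s_1}(a_j)$ and $\varphi_{y,s_\sigma}(b_j)$. Whichever Hamiltonian paths are chosen in his $\sigma$ copies of $\Gamma[M_j]$, the links join them into one path between his ends with node set $Q_{y,j}$.

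All links lie in $B$, and no link belongs to two salesmen. Indeed, a link determines $l$, the layer of its other node determines $j$ and the vector of $S$ involved, and that node then determines $y$.

*Step 3: blocking salesmen.* For an integer $p$ with $2\le p\le\omega$, a *$p$-cell* is either $O$ or the set of nodes of one layer whose vectors have a given residue modulo $p$. Let $\mathcal I$ be the family of stable sets of $G$ that are unions of at most two $p$-cells with the same $p$. Every node lies in at most $\omega^{d+2}$ members of $\mathcal I$.

Every pair in $B$ is contained in a member of $\mathcal I$. This is clear unless the pair is $(u,a),(u',b)$ with $ab\in\Gamma$. In that case $D=\|u-u'\|^2-(a-b)^2r$ satisfies $0<|D|\le d(m+1)^2q^2\le k^3$. Since
$$\operatorname{lcm}(1,\dots,\lfloor\omega\rfloor)\ge2^{\lfloor\omega\rfloor-1}>k^3,$$
some $p\le\omega$ does not divide $D$. All pairs between the $p$-cells of the two nodes give the same value of $D$ modulo $p$. So the union of these two cells is stable.

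Assign each edge of $B$ that is not a link to one member of $\mathcal I$ containing it. The edges assigned to $I$ can be partitioned into at most $3|I|\ln|I|\le\omega|I|$ paths. Indeed, as long as $f>0$ edges remain, there is a subgraph of minimum degree at least $f/|I|$. In it we greedily find a path with at least $f/|I|$ edges, and we remove that path.

For each path so obtained, introduce a salesman with the cut metric of its node set. His ends are those of the path. The number of salesmen is now at most
$$hq^d+\omega\cdot\omega^{d+2}|U|\le\omega^{2d+5}q^d\le k .$$
Add blocking salesmen whose paths consist of a single node of $U$, until there are exactly $k$ salesmen. Denote their sets by $Q_1,\dots,Q_k\subseteq U$, and add new nodes to $U$ to obtain a set $V$ of $6k$ nodes. This completes the construction. The subtour constraints give $z_0\ge2k$.

*Step 4: proof of (a) and (b).* For $i=1,\dots,k$ in turn, we choose a *return path* between the ends of salesman $i$ whose inner nodes are exactly $V\setminus Q_i$. It is a Hamiltonian cycle if the ends coincide. We require that it use no edge inside $U$ and no edge of an earlier return path. Every node has at least $5k-1-2(k-1)=3k+1$ admissible edges to $V\setminus U$, so the return path exists by Ore's theorem.

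Any path with node set $Q_i$ between the ends of salesman $i$ forms, with the return path, a tour of cost 2. If the system is solvable, use a solution in every copy of $\Gamma$, together with the links and the blocking paths. This gives $k$ disjoint tours of cost 2 each, and proves (a).

If the system is $t$-consistent, choose the paths in every copy according to the given distributions. Let $x^i$ be the expected incidence vector of tour $i$. Then $x$ has cost $2k$ and satisfies (1).

For any set of at most $t$ salesmen, we can couple their choices, copy by copy, so that their tours are always disjoint. By Ore's theorem, disjoint tours on $6k$ nodes can be extended, one at a time, to $k$ disjoint tours. Hence the restriction of $x$ to these blocks lies in the projection of $P$. Thus $x\in R_t$, which proves (b).

*Step 5: proof of (c).* Let $\nu=\sum_j(|M_j|-1)$. The links and the blocking paths partition $B$, so
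$$\sum_i(|Q_i|-1)=|B|+q^d\sigma\nu .$$

Take any $k$ disjoint tours, and let $e_i$ be the number of edges of tour $i$ inside $Q_i$. Tour $i$ costs $2(|Q_i|-e_i)$. The edges of $B$ contribute at most $|B|$ to $\sum_i e_i$.

The set of a blocking salesman contains no edge of $G$. By $(*)$, the edges of $G$ inside $Q_{y,j}$ are those of the graphs $\varphi_{y,s}(\Gamma[M_j])$, $s\in S$. In each of these graphs, salesman $(y,j)$ uses a union of node-disjoint paths. This union has at most $|M_j|-1$ edges, with equality only for a Hamiltonian path.

If the system is not solvable, the $h$ salesmen $(y,j)$ therefore obtain at most $\nu-1$ such edges from each copy $\varphi_{y,s}(\Gamma)$. So $\sum_ie_i\le|B|+q^d\sigma(\nu-1)$, and
$$z^*\ \ge\ 2k+2q^d\sigma\ \ge\ q^{2d-2}/d\ \ge\ k^{2-2/d}\omega^{-12d},$$
where we used $q\ge k^{1/d}/\omega^6$ and $d\le\omega$. ∎

## 3. Rounding theorems

In this section we show that no construction can give a gap linear in $k$. Assume $n\ge4k$, let $x$ be an optimal point of $R_0$, and write $z=z_0$.

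A minimum spanning tree for $c^i$ costs at most $c^ix^i$ (see [12]). Doubling and shortcutting it gives a tour $\tau_i$ of length $T_i$, with $\sum_iT_i\le2z$.

Let $\rho_i(v)$ be the least radius for which the closed $c^i$-ball around $v$ contains at least $4k$ nodes. Then $|\rho_i(u)-\rho_i(v)|\le c^i_{uv}$. Also, $\rho_i(v)$ is at most the length of the $4k-1$ edges that follow $v$ on $\tau_i$. Hence $\rho_i(v)\le T_i$ and
$$W:=\sum_{i,v}\rho_i(v)\le8kz. \tag{2}$$

Define the *gain* of an edge by
$$g^i_{uv}=\rho_i(u)+\rho_i(v)-c^i_{uv}\ \le\ 2\min\{\rho_i(u),\rho_i(v)\}. \tag{3}$$
For $y=(y^1,\dots,y^k)\ge0$ with $y^i(\delta(v))\le2$ for all $i$ and $v$, put
$$f(y)=\sum_ic^iy^i+\sum_{i,v}\rho_i(v)\bigl(2-y^i(\delta(v))\bigr)=2W-\sum_{i,e}g^i_ey^i_e\ \ge 0 .$$

Thus $f$ charges a penalty for each missing unit of degree. The first lemma shows that these penalties pay for a completion. A *linear forest* is a union of node-disjoint paths, and we identify it with its incidence vector.

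**Lemma 3.1.** *Given edge-disjoint linear forests $F=(F_1,\dots,F_k)$, one can find in polynomial time $k$ disjoint tours of total cost at most*
$$f(F)+\sum_ic^i(F_i)+2z\ \le\ 2f(F)+2z .$$

*Proof.* Treat $i=1,\dots,k$ in turn. Call an edge *forbidden* if it lies in a finished tour or in some $F_j$ with $j>i$. We construct a tour without forbidden edges. Every node meets at most $2k-2$ forbidden edges, and by induction $F_i$ contains none.

Choose one end of each path of $F_i$, including the isolated nodes. Visit these ends in the order of $\tau_i$, traversing each path before jumping to the next end. This gives a tour $H\supseteq F_i$ of cost at most $2c^i(F_i)+T_i$.

Suppose the current tour has a forbidden edge $ab$, with $\rho_i(a)\le\rho_i(b)$. Orient the tour from $a$ to $b$, and let $w^+$ denote the successor of $w$. At least $4k$ nodes are within distance $\rho_i(a)$ of $a$. Among them is a node $w\ne a$ such that neither $aw$ nor $bw^+$ is forbidden. In particular $w\ne b$ and $w^+\ne a$.

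Replace $ab$ and $ww^+$ by $aw$ and $bw^+$. The result is a tour with no new forbidden edge. Its cost has grown by at most $2c^i_{aw}\le\rho_i(a)+\rho_i(b)$.

The edges $ab$ treated in this way are distinct edges of $H\setminus F_i$. So the total increase is at most $\sum_v\rho_i(v)(2-\deg_{F_i}(v))$. Summing over $i$ gives the bound. ∎

**Definition 3.1.** *A vector $y=(y^1,\dots,y^k)$ is* $\eta$-spread *if $0\le y^i_e\le\eta$, $\ y^i(\delta(v))\le2$ and $\sum_iy^i_e\le1$ for all $i$, $e$ and $v$.*

Spread vectors can be rounded with little loss. This is the principle behind the nibble method [16]. We give a direct argument, in which probabilities are rescaled as in the online rounding of matchings [7].

**Lemma 3.2.** *Let $L\ge2$ be an integer and let $y$ be $L^{-5}$-spread. One can sample in polynomial time edge-disjoint linear forests $F$ with $\mathbb E f(F)\le f(y)+8W/L$.*

*Proof.* We may assume that $y^i_e=0$ whenever $g^i_e\le0$. Put
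$$\bar y=(1-1/L)\,y,\qquad a^i_e=1-\sum_{j<i}\bar y^j_e\ge 1/L,\qquad q^i_e=\bar y^i_e/a^i_e\le L^{-4}.$$
Orient the edges independently and uniformly at random. The resulting arcs are initially *alive*, and their reverses are not. A *star* is the set of all arcs leaving a node, or the set of all arcs entering a node. Round $i=1,\dots,k$ is as follows.

1. Give the nodes new independent uniform labels in $\mathbb Z_L$. An alive arc $(u,v)$ gets weight $w_{uv}=Lq^i_{uv}\le L^{-3}$ if the label of $v$ is that of $u$ plus 1. All other arcs get weight 0. A star is *overloaded* if its weight exceeds 1.
2. The weights of the arcs in no overloaded star form a fractional matching in the bipartite graph whose nodes are the stars. Sample a matching $D_i$ with these marginals. Its arcs die.
3. Each arc in an overloaded star dies, independently, with probability equal to its weight.

Given the earlier rounds, an alive arc on the edge $e$ dies with probability $q^i_e$. Hence each of the two arcs on $e$ is alive before round $i$ with probability $a^i_e/2$, and its expected weight in that round is $\bar y^i_e/2$.

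Consider two alive arcs of one star, on the edges $e$ and $e'$. Given the labels, the probability that both die is at most the product of their weights. Their label conditions are independent, so both survive the round with probability at most $(1-q^i_e)(1-q^i_{e'})$. By induction, the events that two arcs of a star are alive are nonpositively correlated, and so are their weights.

The weight $X$ of a star therefore has mean at most $1-1/L$ and variance at most $L^{-3}$. If $X>1$, then $X-\mathbb EX\ge X/L$, and so $X\le L^2(X-\mathbb EX)^2$. Thus
$$\mathbb E[X\,\mathbf 1_{X>1}]\le1/L.$$

By (3), the expected total gain of $D_1,\dots,D_k$ is at least
$$\sum_{i,e} g^i_e\bar y^i_e-4W/L\ \ge\ \sum_{i,e} g^i_ey^i_e-6W/L .$$

The $D_i$ are edge-disjoint. Each consists of node-disjoint directed paths and cycles, and the labels force every cycle to have at least $L$ arcs. Delete an arc of least gain from each cycle. The total gain is at most $2W$, so this loses at most $2W/L$. ∎

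It remains to find a spread vector with small $f$. The only deep tool we need is the following theorem.

**Induced matching theorem** (Ruzsa and Szemerédi [17]). *A graph on at most $g$ nodes whose edges can be partitioned into at most $g$ induced matchings has $o(g^2)$ edges.*

Since $n$ may be much larger than $k$, we need a version that does not refer to the number of nodes. A *cross edge* of an oriented matching is an edge joining the tail of one of its edges to the head of another.

**Lemma 3.3.** *For each $\alpha>0$ there is a function $\beta(k)\to0$ with the following property. Let $B\subseteq E$, and let $N$ pairwise edge-disjoint oriented matchings in $E\setminus B$ be given. Suppose that each has at least $\alpha k$ edges, that all their cross edges lie in $B$, and that each node is covered by at most $k$ of them. Then $Nk\le\beta(k)|B|$.*

*Proof.* Fix $\Delta\ge1$. At most $2|B|/(\Delta k)$ nodes have degree above $\Delta k$ in $B$. They meet at most $2|B|/\Delta$ edges of the matchings. Delete these edges, and discard every matching that loses more than $\alpha k/2$ edges. At most $4|B|/(\alpha\Delta k)$ matchings are discarded.

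Fix an ordered pair $(a,b)$ with $ab\in B$, and consider the remaining matchings in which $a$ is a tail and $b$ is a head. There are at most $k$ of them. Remove from each its two edges at $a$ and $b$. Every other edge goes from a $B$-neighbour of $b$ to a $B$-neighbour of $a$.

These edges form a bipartite graph on disjoint copies of the two neighbourhoods, with at most $2\Delta k$ nodes. Each matching is induced in this graph, because its cross edges lie in $B$ and so belong to no matching. Each has at least $\alpha k/2-2$ edges. By the induced matching theorem there are $o(k)$ such matchings, where the bound depends only on $k$, $\alpha$ and $\Delta$.

Every remaining matching is counted by at least $(\alpha k/2)(\alpha k/2-1)$ of the $2|B|$ ordered pairs. Hence $Nk\le(4/(\alpha\Delta)+o(1))|B|$. As $\Delta$ is arbitrary, the lemma follows. ∎

**Lemma 3.4.** *Fix $\eta\in(0,1)$, and let $f^*$ be the minimum of $f$ over the $2\eta$-spread vectors. Then $f^*\le o(k)\,z$, where the factor $o(k)$ depends only on $k$ and $\eta$.*

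*Proof.* We show that a large dual solution would produce matchings forbidden by Lemma 3.3.

*Step 1: duality.* By linear programming duality, there are potentials $\pi^i_v\le\rho_i(v)$ and prices $p_e\ge0$ such that
$$f^*=2\sum_{i,v}\pi^i_v-\sum_ep_e-2\eta Z,$$
where
$$s^i_{uv}=\max\{0,\ \pi^i_u+\pi^i_v-c^i_{uv}-p_{uv}\},\qquad Z=\sum_{i,e}s^i_e .$$
Here $\rho_i(v)-\pi^i_v$ is the multiplier of the degree constraint. Since $f^*\ge0$,
$$\sum_ep_e\le2W. \tag{4}$$
Since $x$ satisfies the degree equations and (1),
$$f^*\le z+\sum_{i,e}x^i_es^i_e-2\eta Z. \tag{5}$$
We bound the contributions of the pairs $(i,e)$ to the sum in (5).

*Step 2: critical pairs.* Fix $\varepsilon\in(0,1/2)$ and an orientation of $E$. Write $e=uv$, where $u$ is the tail. By (3), $s^i_e\le2\rho_i(u)$. Therefore:

- the pairs with $x^i_e\le\eta$ contribute at most $\eta Z$;
- the pairs with $c^i_e\ge\varepsilon\rho_i(u)$ contribute at most $2z/\varepsilon$;
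- the pairs with $s^i_e\le24\varepsilon\rho_i(u)$ contribute at most $48\varepsilon W$.

Call the other pairs *critical*. Two critical pairs $(i,e)$ and $(j,e')$ *conflict* if $e=e'$, or if $i=j$ and $e,e'$ share a node. Since critical pairs have $x^i_e>\eta$, each conflicts with fewer than $5/\eta$ others. So they can be partitioned into $\lceil5/\eta\rceil$ *classes* without conflicts.

*Step 3: clusters.* For each $i$, partition the nodes with $\rho_i>0$ as follows. Take an uncovered node $w$ with largest $\rho_i(w)$ as a centre. Form a *cluster* from the uncovered nodes within $c^i$-distance $\varepsilon\rho_i(w)$ of $w$, and repeat.

The *scale* of this cluster is the integer power $\lambda$ of 2 with $\rho_i(w)\le\lambda<2\rho_i(w)$. The cluster has diameter at most $2\varepsilon\lambda$, and its nodes satisfy $\lambda/4\le\rho_i(u)\le\lambda$.

Each centre $w$ is at distance more than $\varepsilon\rho_i(w)$ from every other centre. Following $\tau_i$ from centre to centre gives $\sum_w\varepsilon\rho_i(w)\le T_i$. This also holds if there is only one centre. Summing over the clusters of all blocks,
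$$\sum\lambda\le4z/\varepsilon. \tag{6}$$

If $(i,uv)$ is critical and $u$ lies in a cluster of block $i$ with scale $\lambda$, then
$$c^i_{uv}<\varepsilon\lambda,\qquad 6\varepsilon\lambda<s^i_{uv}\le2\lambda,\qquad -\lambda\le\pi^i_v\le2\lambda,\qquad 0\le p_{uv}\le2\lambda. \tag{7}$$
The last two bounds follow from $s^i_{uv}>0$, $\pi^i\le\rho_i$ and (3).

*Step 4: bundles.* The *type* of such a pair consists of its block $i$, the cluster of $u$, its class, the integer $\lfloor\pi^i_v/(\varepsilon\lambda)\rfloor$, and the *threshold*
$$\theta=\varepsilon\lambda\bigl(\lfloor p_{uv}/(\varepsilon\lambda)\rfloor+1\bigr).$$
By (7), for a given scale the last three items have at most $A$ possible combinations, where $A\ge 1$ depends only on $\varepsilon$ and $\eta$.

Put $\mu=\varepsilon^2/(8A)$ and $b=\lceil\mu k\rceil\le k$. Split the pairs of each type into *bundles* of exactly $b$ pairs, leaving fewer than $\mu k$ pairs over. By (6) and (7), the pairs left over contribute at most
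$$A\mu k\cdot 8z/\varepsilon=\varepsilon kz.$$

A bundle is an oriented matching, and it contributes at most $2\lambda b$. Let $uv$ and $u'v'$ be two of its edges. Then $c^i_{uv'}\le3\varepsilon\lambda$ and $\pi^i_{v'}\ge\pi^i_v-\varepsilon\lambda$. Hence
$$\pi^i_u+\pi^i_{v'}-c^i_{uv'}\ \ge\ s^i_{uv}+p_{uv}-4\varepsilon\lambda\ \ge\ \theta+\varepsilon\lambda .$$
Call a cross edge $e$ of the bundle *cheap* if $p_e<\theta$. We have just shown that every cheap cross edge has $s^i_e\ge\varepsilon\lambda$.

*Step 5: bundles with many cheap cross edges.* Let $K=4/(\varepsilon\eta^2)$. If a bundle has at least $Kb$ cheap cross edges, its contribution is at most $2/(K\varepsilon)$ times the sum of $s^i_e$ over these edges.

A node is covered by at most $2/\eta$ bundles of block $i$, so each $s^i_e$ is charged at most $2/\eta$ times. All these bundles together contribute at most $4Z/(K\varepsilon\eta)=\eta Z$.

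*Step 6: the other bundles.* Consider a bundle with fewer than $Kb$ cheap cross edges. Form an auxiliary graph on its $b$ edges, joining two of them if they have a cheap cross edge. This graph has average degree less than $2K$. By Turán's theorem, the bundle contains a matching with no cheap cross edge and with at least $b/(2K+1)\ge\alpha k$ edges, where $\alpha=\mu/(2K+1)$.

Fix a scale $\lambda$, a threshold $\theta$ and a class. Consider the $N$ matchings obtained from the bundles with these data, over all blocks and clusters. Since a class has no conflicts, the matchings are edge-disjoint and each node is covered by at most $k$ of them. Their edges have price less than $\theta$, and their cross edges lie in $B=\{e:p_e\ge\theta\}$.

So Lemma 3.3 applies. As $\theta\ge\varepsilon\lambda$, these bundles contribute at most
$$2\lambda kN\le2\lambda\,\beta(k)\,|\{e:p_e\ge\varepsilon\lambda\}| .$$
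For each edge $e$, the powers of 2 with $\lambda\le p_e/\varepsilon$ sum to at most $2p_e/\varepsilon$. Summing over thresholds, classes and scales, and using (4), we get a total of at most $8A\beta(k)W/\varepsilon$.

Substituting all these bounds in (5), the terms in $Z$ cancel. By (2),
$$f^*\le z+\frac{2z}{\varepsilon}+48\varepsilon W+\varepsilon kz+\frac{8A\beta(k)}{\varepsilon}W\le(385\,\varepsilon+o(1))\,kz .$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Theorem 3.1.** *There is a randomized polynomial algorithm that, given $k$ metrics on $n\ge4k$ nodes, finds $k$ disjoint tours. Their cost is always at most $18k\,z_0$, and their expected cost is at most $o(k)\,z_0$, uniformly in $n$ and in the metrics.*

*Proof.* Lemma 3.1, applied to empty forests, gives cost at most $2W+2z\le18kz$.

For each $L=2,\dots,k$, minimize $f$ over the $L^{-5}$-spread vectors by linear programming, and apply Lemmas 3.2 and 3.1. Return the best of all the solutions found. For each fixed $L$, Lemma 3.4 bounds the expected cost by
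$$o(k)z+16W/L+2z\le(128/L+o(1))\,kz .$$
Since $L$ is arbitrary, the theorem follows. ∎

### 3.1. The case of a common metric

The large gap depends on the blocks having different costs, as the next theorem shows. Its proof starts from disjoint trees, as Ageev and Pyatkin [1] do for $k=2$. It prices degree corrections by a flow, as in Fekete et al. [9]. The corrections are made by exchanges of the kind used in detachment arguments [13].

**Theorem 3.2.** *If $c^1=\dots=c^k=c$ is a metric and $n\ge2k+1$, one can find in polynomial time $k$ disjoint tours of cost at most $2z_0$.*

*Proof.* The subtour polytope lies in the base polytope of the matroid of 1-trees [12]. By the integrality of matroid intersection [8], we can find edge-disjoint 1-trees $G_1,\dots,G_k$ of total cost at most $z_0$. Each is connected and spanning and has $n$ edges. We shall preserve these properties and disjointness.

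Let $w(G_i)$ be the minimum cost of an uncapacitated flow in the complete graph with supply $\deg_{G_i}(v)-2$ at each node $v$. One such flow sends a unit along each edge of $G_i$ outside its cycle, directed away from the cycle. So initially
$$\Phi=\sum_i\bigl(c(G_i)+w(G_i)\bigr)\le2z_0 .$$
It suffices to give a step that applies whenever some $G_i$ is not a tour, does not increase $\Phi$, and decreases $\Psi=\sum_{i,v}\deg_{G_i}(v)^2$.

By the triangle inequality, some optimal integer flow for $G_i$ ships a unit directly from a node $u$ of degree at least 3 to a node $v$ of degree 1. Consider the edges of $\bigcup_jG_j$ with exactly one end in $\{u,v\}$. To *flip* such an edge is to replace that end by the other one. We define two partial pairings between edges at $u$ and edges at $v$.

- The first pairs $au$ with $av$ whenever both are present.
- The second pairs as many edges as possible within each $G_j$. If $uv\notin G_j$, one of its pairs consists of the first and last edges of a $u$–$v$ path in $G_j$.

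Some edge of $G_i$ at $u$ is unpaired in the second pairing. It is an end of a maximal sequence of edges alternating between the two pairings. Flip all the edges of this sequence.

The first pairing keeps the graphs simple and disjoint. The second keeps $u$ joined to $v$ in each $G_j$. The graph obtained from $G_j$ by identifying $u$ and $v$ is unchanged, so $G_j$ stays connected.

In $G_i$, one unit of degree moves from $u$ to $v$. So $w(G_i)$ drops by at least $c_{uv}$, and the contribution of $G_i$ to $\Psi$ drops. There are two cases.

a) The last edge of the sequence is at $u$. No other degree changes, and the union of the graphs changes only by the flip of this edge. Its cost grows by at most $c_{uv}$.

b) The last edge is at $v$. Then the union is unchanged. This edge is unpaired in the second pairing, so it belongs to some $G_j$ with $\deg_{G_j}(v)>\deg_{G_j}(u)$, and $j\ne i$. In $G_j$, one unit of degree moves from $v$ to $u$. This raises $w(G_j)$ by at most $c_{uv}$ and does not raise the contribution of $G_j$ to $\Psi$.

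In both cases $\Phi$ does not increase and $\Psi$ decreases. After polynomially many steps, all the $G_i$ are tours. ∎

## 4. Applications

In this section we apply the previous theorems to the relaxations $R_t$ and to approximation algorithms.

### 4.1. The gap left by zero lifting

The results of [10] concern the dimension of the faces defined by zero lifted inequalities. The next theorem gives the worst-case quality of the bound that these inequalities provide.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $k\ge4$ and $t\ge1$,*
$$k\cdot 2^{-C\sqrt{\log k\,\log(t\log k)}}\ \le\ \gamma_t(k)\ \le\ \gamma_0(k)=o(k).$$
*The lower bound holds already for cut metrics on $6k$ nodes. In particular, $\gamma_t(k)=k^{1-o(1)}$ whenever $t=k^{o(1)}$.*

*Proof.* The upper bound follows from Theorem 3.1.

For the lower bound, take Example 1.1 with $h$ equal to the least odd integer greater than $t$. Then $m\le45t$, so $\log\omega=O(\log(t\log k))$. It suffices to prove
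$$\gamma_t(k)\ge k\,2^{-27\sqrt{\log k\log\omega}} .$$
Let $\kappa=\sqrt{\log k/\log\omega}$. If $\kappa<10$, the right side is less than 1. Otherwise $d=\lceil\kappa\rceil$ satisfies $k\ge\omega^{5d}$. Parts (b) and (c) of Theorem 2.1 then give $z^*/z_t\ge\frac12k^{1-2/d}\omega^{-12d}$, which implies the claim. ∎

Thus, in the worst case, a complete description of the TSP polytope improves on the subtour inequalities by a factor of at most $k^{o(1)}$. Zero distances are not essential here: adding $1/n$ to all costs adds exactly $k$ to both $z^*$ and $z_t$.

### 4.2. Approximating the Peripatetic Salesman Problem

The closest earlier results concern two tours. Baburin, Gimadi and Korkishko [4] obtain asymptotic ratios $9/4$ for one metric and $12/5$ for two metrics. Ageev and Pyatkin [1] obtain ratio 2 for one metric, which Theorem 3.2 extends to every $k$. Glebov and Zambalayeva [11] obtain asymptotic ratio $4/3$ for two cost functions with values 1 and 2. De Berg, López Martínez and Spieksma [6] compare two disjoint tours with a single optimal tour.

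We know of no earlier bounds on how the ratio grows with $k$ for arbitrary different metrics. The next theorem shows that constant ratios do not extend to this case, and that the exponent of $k$ in Theorem 3.1 is best possible.

**Theorem 4.2.** *Let $k$ be part of the input. For $n\ge4k$, the Peripatetic Salesman Problem with one metric per tour has a randomized polynomial algorithm with expected ratio $o(k)$. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $z^*=2k$ from $z^*>2k^{2-\varepsilon}$, even for cut metrics and $n=6k$. Hence approximation within $k^{1-\varepsilon}$ is NP-hard.*

*Proof.* The first statement follows from Theorem 3.1.

It is NP-complete to decide whether a graph on $m$ nodes, two of which have degree one, has a Hamiltonian path. This is the solvability of a path system with $h=1$. Put $d=\lceil4/\varepsilon\rceil$ and $k=m^{\lceil48d/\varepsilon\rceil}$, which is polynomial in $m$.

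For all large $m$ we have $\omega^{12d}<\frac12k^{\varepsilon/2}$, so Theorem 2.1 applies. It gives $z^*=2k$ if the path exists, and $z^*\ge k^{2-\varepsilon/2}\omega^{-12d}>2k^{2-\varepsilon}$ otherwise. ∎

Finally, note that each block of these instances is trivial by itself: an optimal tour visits $Q_i$ and then its complement. The difficulty comes entirely from the constraints (1).
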